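# Trustworthy Monte Carlo: Cube-Root Verification under a Fourth-Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Harviainen, Kaski, and Koivisto showed that a Monte Carlo estimator given by a low-degree arithmetic circuit can be delegated to an untrusted prover, with two messages and no cryptography. For relative error $\epsilon$, their prover's time scales as $\epsilon^{-2}$ and their verifier's as $\epsilon^{-1}$. We reduce the latter to $\epsilon^{-2/3}$ when the estimator has a bounded relative fourth moment. A bounded relative $p$th moment gives the exponent $\max\{2/3,\,p/(2p-2)\}$, which is below $1$ for every $p>2$. The circuit degree then also disappears from the leading term of the prover's time. In exchange, the prover may choose among several accurate answers, and an honest prover may fail with a small prescribed probability. For $2\le p\le4$, a smaller exponent would give two-message proofs of formula unsatisfiability exponentially faster than $2^{n/2}$. For Boolean circuits of any depth, with a bounded relative 18th moment and size a small power of $1/\epsilon$, we obtain exponents arbitrarily close to $16/17$.

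## 1 Introduction

How much of a Monte Carlo computation must be checked before its result can be believed? Let $W$ be a random variable with mean $\mu\neq0$ and *critical ratio* $\mathbb E[W^2]/\mu^2\le R$. Estimating $\mu$ to relative error $\epsilon$ takes about $N=R\epsilon^{-2}$ samples. Harviainen, Kaski, and Koivisto [8, Theorem 5] showed how to outsource this work when $W$ is computed from random bits by an arithmetic circuit of size $s$ and degree $d$. The verifier sends a seed, and the prover returns a polynomial that certifies all the samples, following Williams [14] (see also [1]). For failure probability $\delta$ and $T=Nds\ln\delta^{-1}$, the prover time is $\tilde O(T)$ and the verifier time is $\tilde O(\sqrt T+s+d\log\delta^{-1})$.

Other approaches stop at the same square root. For bounded $W$, proofs of proximity let the verifier inspect only about $\epsilon^{-1}$ samples [12, 2], and a verifier that treats the sampler as a black box needs that many [3]. The recent one-message proofs of Williams and Xi [15] need no degree bound, but cost about $N^{3/4}$ when applied to $N$ samples. Much faster verifiers exist with more interaction [10, 6] or with soundness only against efficient provers [11]. With two messages and unconditional soundness, we know of no earlier general scheme that beats $\epsilon^{-1}$, even for zero–one variables.

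We get below the square root by letting the prover *select* the samples to be certified. Group the samples into blocks of size about $N/c^2$. An error of $\epsilon$ in a claimed mean changes the fraction of blocks that exceed the claim by about $1/c$. The prover shows that this fraction is not too small by exhibiting a path of about $c$ such blocks in a random graph drawn by the verifier. Finding the path requires examining about $c^2$ blocks, that is, about $N$ samples. The path itself holds only about $N/c$ samples, and only these need an algebraic proof. The verifier pays roughly $c+\sqrt{N/c}$, which is of order $N^{1/3}$ for $c=N^{1/3}$. How large $c$ can be depends on the tails of $W$. With only a bound on the critical ratio, we get the square root of [8] again.

Certifying the size of a set by hashing is due to Goldwasser and Sipser [7]. Certifying it by a long hashed chain that an efficient prover can find is the idea of the Telescope construction of Chaidos, Kiayias, Reyzin, and Zinovyev [4]. We give a variant that needs only pairwise independence. Our contribution is to apply it to randomly thresholded block averages, which lets it combine with the algebraic proof without an extra message or extra sampling beyond logarithmic factors.

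Section 2 describes the proof system and its two components. Section 3 proves the main result, Theorem 5, and applies it to model counting. Section 4 treats samplers without low-degree circuits and shows what it would take to weaken the tail condition.

Throughout, $\tilde O(\cdot)$ hides factors polylogarithmic in $N$, $d$, $s$, and $\ln\delta^{-1}$, and $x_+:=\max\{x,0\}$. Arithmetic circuits are over a prime field $\mathbb F=\mathbb Z/q\mathbb Z$, and their values are read as integers in $(-q/2,q/2)$. As in [8], we take $q>2N\max|W|$ to prevent overflow. Time counts field operations and operations on integers of $O(\log(qT))$ bits, and numerical parameters are rationals of that length.

## 2 Proving and verifying with two messages

### 2.1 Claims and proofs

The verifier sends a random *challenge*. The prover replies with a *claim* and a *proof*. The claim contains an estimate $Z$, and whether the claim is true is determined by the instance and the challenge. After a randomized check, the verifier outputs either $Z$ or "untrusted". Malformed or overlong replies are rejected.

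**Definition 1.** Such a protocol is a *two-message verifiable randomized approximation scheme (vras)* for $\mu$ if, given $\epsilon$ and $\delta$, the following hold.

- (a) With probability at least $1-\delta$, the honest prover produces a true claim and a proof that is always accepted.
- (b) For every challenge and every proof, a false claim is rejected with probability at least $2/3$.
- (c) With probability at least $1-\delta$ over the challenge, *every* true claim satisfies $|Z/\mu-1|\le\epsilon$.

If the verifier repeats its check $j$ times, then no prover, however powerful, makes it output an inaccurate estimate with probability above $\delta+3^{-j}$.

The scheme of [8] satisfies this definition with exactly one true claim per challenge, which the honest prover always finds. Our definition relaxes these two properties. Condition (c) ensures that the prover's freedom of choice does not harm accuracy.

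### 2.2 Multipoint circuit evaluation

The first component is Williams's protocol [14]. We include the proof because our evaluation points share long parts, which the verifier should process only once.

**Lemma 1.** *Let $Q$ be a polynomial over $\mathbb F$ in $n_1+n_2$ variables, of degree at most $\Delta\ge1$, that can be evaluated over any extension field in $E\ge n_1+n_2$ operations. Let $(x_i,v_i)\in\mathbb F^{n_1}\times\mathbb F^{n_2}$ for $i=1,\dots,K$, where each $x_i$ is given as a pointer into a list of $\kappa$ vectors. Then the values $Q(x_i,v_i)$ have a one-message proof with prover time $\tilde O(K\Delta E)$ and verifier time $\tilde O(K(\Delta+n_2)+\kappa n_1+E)$. The correct message is always accepted, and any other is rejected with probability at least $2/3$.*

*Proof.* Fix the smallest extension $F$ of $\mathbb F$ with $|F|\ge3K\Delta$. It can be constructed within the time bounds [13]. Fix distinct $\xi_1,\dots,\xi_K\in F$, with Lagrange basis polynomials $\Lambda_i$. The polynomial
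$$P(\xi):=Q\Big(\sum_i\Lambda_i(\xi)x_i,\ \sum_i\Lambda_i(\xi)v_i\Big)$$
has degree less than $K\Delta$ and satisfies $P(\xi_i)=Q(x_i,v_i)$. The prover finds its coefficients from $K\Delta$ evaluations of $Q$, using fast interpolation and multipoint evaluation [5].

Given a polynomial $\tilde P$ of degree less than $K\Delta$, the verifier reads off the values $\tilde P(\xi_i)$. It tests whether $\tilde P(\xi_0)=P(\xi_0)$ at a random $\xi_0\in F$. A wrong polynomial passes with probability at most $1/3$.

To evaluate $P(\xi_0)$, put $\Pi(\xi):=\prod_i(\xi-\xi_i)$. The formula $\Lambda_i(\xi)=\Pi(\xi)/((\xi-\xi_i)\Pi'(\xi_i))$ gives all the weights $\Lambda_i(\xi_0)$ in time $\tilde O(K)$. After adding up the weights that share a pointer, the verifier forms the argument of $Q$ in time $\tilde O(K+\kappa n_1+Kn_2)$ and evaluates $Q$ once. $\square$

### 2.3 Paths in dense sets

For $c\ge8$, put
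$$h:=\lceil4c\ln(40000c)\rceil,\qquad w:=100h .$$
Let $\Omega$ be a finite field with $|\Omega|\ge2w^3$, and fix a set $A_0\subset\Omega$ of size $w$. A *random graph* consists of the maps $g_{i,j}(z):=a_{i,j}z+a'_{i,j}$, for $1\le i\le h$ and $j\in\{0,1\}$, with independent uniform coefficients from $\Omega$.

A *path* is specified by $z_0\in A_0$ and bits $j_1,\dots,j_h$. It visits the points $z_i:=g_{i,j_i}(z_{i-1})$. It *lies in* $S\subseteq\Omega$ if $z_1,\dots,z_h\in S$.

**Lemma 2.** *Fix $S\subseteq\Omega$ of density $\pi:=|S|/|\Omega|$, and draw a random graph.*

1. *If $\pi\le\frac12-\frac1{4c}$, then some path lies in $S$ with probability at most $0.01$.*
2. *If $\pi\ge\frac12$, then a search with at most $2wh$ membership tests finds a path in $S$ with probability at least $0.97$.*

*Proof.* For fixed $z_0,j_1,\dots,j_h$, the points $z_1,\dots,z_h$ are independent and uniform. In case 1, the union bound and the inequality $he^{-h/(4c)}\le4c$ bound the probability by
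$$w(2\pi)^h\le100h\,e^{-h/(2c)}\le400c\,e^{-h/(4c)}\le0.01 .$$

In case 2, proceed through the levels $i=1,\dots,h$. Test the $2|A_{i-1}|$ candidates $g_{i,j}(z)$ with $z\in A_{i-1}$ and $j\in\{0,1\}$. Let $A_i$ be the set of candidates that lie in $S$, truncated to $w$ elements if it is larger. If $A_h\ne\emptyset$, tracing back gives a path.

Given the earlier levels, the candidates are uniform and pairwise independent. So two candidates coincide on some level with probability at most $2hw^2/|\Omega|\le0.01$.

Let $\nu_i$ count the level-$i$ candidates in $S$, with multiplicity. Its conditional mean is $2\pi|A_{i-1}|\ge|A_{i-1}|$, and its conditional variance is at most $w/2$. Thus
$$\Xi_i:=\sum_{t=1}^i\big(\nu_t-2\pi|A_{t-1}|\big)$$
is a martingale with $\mathbb E[\Xi_h^2]\le hw/2$. Kolmogorov's inequality for martingales gives $\Pr(\max_i|\Xi_i|\ge w/2)\le2h/w=0.02$.

Suppose neither event occurs. Then $|A_i|=\min\{w,\nu_i\}$ for every $i\ge1$. Let $t\ge0$ be the last level with $|A_t|=w$. For $i>t$ we have $|A_i|=\nu_i\ge|A_{i-1}|+\Xi_i-\Xi_{i-1}$. Hence $|A_h|\ge w+\Xi_h-\Xi_t>0$. $\square$

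## 3 Verifiable Monte Carlo integration from selected samples

Let $W=C(x)$, where $x$ is uniform on $\{0,1\}^n$ and $C$ has size $s\ge n$ and degree at most $d\ge1$. Assume that the critical ratio is at most $R$ and that $0<\epsilon\le1/8$. Put $\alpha:=\epsilon/100$.

**Definition 2.** A number $L\ge R$ is a *tail scale* of $W$ if $\mathbb E[(|W/\mu|-L)_+]\le\alpha$.

Since $(|y|-L)_+\le y^2/(4L)$, the number $25R/\epsilon$ is always a tail scale. We therefore assume $L\le25R/\epsilon$. Write $N:=R/\epsilon^2$ and $M:=L/\epsilon$, so that $M\le25N$.

### 3.1 Blocks and limited independence

Fix $c\in[8,1/\epsilon]$, and let $h$ and $w$ be as in Section 2.3. We use the following parameters:

- $\rho:=c\epsilon$, which lies in $[8\epsilon,1]$;
- $k$, the least even integer with $2^{-k}\le\alpha$;
- $b$, the least power of two with $b\ge(160k)^2(R/\rho^2+L/\rho)$;
- $\ell$, the least integer with $2^\ell\ge\max\{b,\,10^6N,\,2w^3\}$.

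Then $k,\ell=O(\log N)$, and
$$h,w=\tilde O(c),\qquad b=\tilde O(N/c^2+M/c).\tag{1}$$

We first shrink the sample space by pairwise independence, as in [8]. Let $X:\{0,1\}^\ell\to\{0,1\}^n$ be a uniformly random affine map over $\mathrm{GF}(2)$. Its values are uniform and pairwise independent.

Identify $\{0,1\}^\ell$ with the field $\mathbb K=\mathrm{GF}(2^\ell)$. For a power of two $B\le2^\ell$, let $H_B\subseteq\mathbb K$ be the span of the first $\log_2B$ unit vectors. A *seed* is a polynomial $u$ over $\mathbb K$ of degree less than $k$. Its *block average* is
$$Y(u):=\frac1b\sum_{y\in H_b}C\big(X(u(y))\big).$$
For a uniform seed, the values $u(y)$ are uniform and $k$-wise independent.

**Lemma 3.** *With probability at least $0.97$, the map $X$ is* good, *meaning that*
$$|\mathbb E_uY-\mu|\le\alpha|\mu|\qquad\text{and}\qquad\mathbb E_u\big[(|Y-\mathbb E_uY|-\rho|\mu|/8)_+\big]\le5\alpha|\mu| .$$

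*Proof.* Divide all values by $\mu$, so that $\mu=1$, and put $f(t):=C(X(t))$. Consider the following conditions on averages over $t\in\mathbb K$:
$$|\mathbb Ef-1|\le\alpha,\qquad\mathbb E[(|f|-L)_+]\le2\alpha,\qquad\mathbb E[f^2]\le100R .$$
By Chebyshev's inequality, each of the first two fails with probability at most $R/(2^\ell\alpha^2)\le0.01$. By Markov's inequality, the third fails with probability at most $0.01$. Assume that all three hold. The first assertion follows from $\mathbb E_uY=\mathbb Ef$.

Write $f=f_1+f_2$, where $f_1$ is $f$ clipped to $[-L,L]$, and split $Y=Y_1+Y_2$ accordingly. Since $\mathbb E|f_2|\le2\alpha$, we have $\mathbb E|Y_2-\mathbb EY_2|\le4\alpha$.

The variables $f_1(u(y))-\mathbb Ef_1$ are centered, $k$-wise independent, bounded by $2L$ in absolute value, and of variance at most $100R$. Expand the $k$th moment of their sum. Group the terms by the partition of $\{1,\dots,k\}$ that records which indices $y$ are equal. A partition with a singleton class contributes zero. Any other partition, with $j\le k/2$ classes, contributes at most
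$$(100Rb)^j(2L)^{k-2j}\le\max\{10\sqrt{Rb},\,2L\}^k .$$
There are at most $k^k$ partitions, so the choice of $b$ gives
$$\mathbb E|Y_1-\mathbb EY_1|^k\le\big(k\max\{10\sqrt{R/b},\,2L/b\}\big)^k\le(\rho/16)^k .$$
Apply $(|z|-r)_+\le|z|^k/r^{k-1}$ with $r=\rho/8$ to get $\mathbb E[(|Y_1-\mathbb EY_1|-r)_+]\le r2^{-k}\le\alpha$. Adding the bound for $Y_2$ proves the second assertion. $\square$

### 3.2 From means to densities

Comparing block averages with a fixed threshold would locate their median. To locate their mean, we randomize the threshold.

Let $\Theta$ be the set of midpoints of the $2^\ell$ equal subintervals of $[-\frac12,\frac12]$. Let $\Omega$ be the set of pairs $(u,\theta)$ of a seed and an element of $\Theta$, identified with $\mathrm{GF}(2^{(k+1)\ell})$. For an estimate $Z\ne0$, define
$$\begin{aligned}
S_+(Z)&:=\{(u,\theta):\ Y(u)/Z\ \ge\ 1-\epsilon/2+\rho\theta\},\\
S_-(Z)&:=\{(u,\theta):\ Y(u)/Z\ \le\ 1+\epsilon/2-\rho\theta\}.
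\end{aligned}$$

**Lemma 4.** *Let $X$ be good.*

1. *If $|Z/\mu-1|\le\alpha$, then $S_+(Z)$ and $S_-(Z)$ both have density at least $\frac12$.*
2. *The sets $D_+:=S_+((1+\epsilon)\mu)$ and $D_-:=S_-((1-\epsilon)\mu)$ both have density at most $\frac12-\frac1{4c}$.*
3. *If $|Z/\mu-1|>\epsilon$, then one of $S_+(Z)$ and $S_-(Z)$ is contained in one of $D_+$ and $D_-$.*

*Proof.* The sets depend only on ratios, so again take $\mu=1$. Let $|Z-1|\le\epsilon$, fix a sign $\sigma$, and put $G:=\epsilon/2+\sigma(Y/Z-1)$. Then $S_\sigma(Z)=\{\rho\theta\le G\}$.

Let $\bar G$ be $G$ clipped to $[-\rho/2,\rho/2]$. Averaging over $\theta$ shows that the density $\pi$ of $S_\sigma(Z)$ differs from $\frac12+\mathbb E\bar G/\rho$ by at most $2^{-\ell}\le0.01/c$. Moreover,
$$|\mathbb EG|\le\frac\epsilon2+\frac{\epsilon+\alpha}{1-\epsilon}\le2\epsilon\le\frac\rho4 .$$
Since $Z\ge1/2$ and $X$ is good,
$$|\mathbb E\bar G-\mathbb EG|\le\mathbb E[(|G|-\rho/2)_+]\le2\,\mathbb E[(|Y-\mathbb EY|-\rho/8)_+]\le0.1\epsilon .$$
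Therefore
$$\Big|\pi-\frac12-\frac{\mathbb EG}{c\epsilon}\Big|\le\frac{0.11}{c}.\tag{2}$$

For part 1, $\mathbb EG\ge\epsilon/2-2\alpha/(1-\alpha)\ge0.47\epsilon$, so (2) gives $\pi\ge\frac12$.

For both sets in part 2, $\mathbb EG\le\epsilon/2-(\epsilon-\alpha)/(1+\epsilon)\le-0.38\epsilon$, so (2) gives $\pi\le\frac12-0.27/c$.

For part 3, note that both thresholds in the definition of $S_\pm$ are positive, because $\rho\le1$. Hence $Z>1+\epsilon$ implies $S_+(Z)\subseteq D_+$, and $0<Z<1-\epsilon$ implies $S_-(Z)\subseteq D_-$. If $Z<0$, then every point of $S_+(Z)$ has $Y(u)<0$ and so belongs to $D_-$. $\square$

Part 3 lets us handle a prover who chooses $Z$ after seeing the challenge: two fixed sets cover all inaccurate choices.

### 3.3 The approximation scheme

For $0<\delta\le1/2$, let $\kappa$ be the least odd integer with $\kappa\ge3\ln(2/\delta)$.

**Theorem 5.** *Let $W=C(x)$ for uniform $x\in\{0,1\}^n$, where $C$ is an arithmetic circuit of size $s$ and degree $d$. Let $\epsilon\le1/8$. Suppose that a bound $R$ on the critical ratio and a tail scale $L$ are known, and put*
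$$T:=R\,d\,s\,\epsilon^{-2}\kappa,\qquad V:=(T\,d\,\kappa)^{1/3}+\big(L\,d\,s\,\epsilon^{-1}\kappa\big)^{1/2}.$$
*Then the mean of $W$ admits a two-message vras with*
$$\text{verifier time }\ \tilde O\big(V+s+(d+n)\kappa\big)\qquad\text{and}\qquad\text{prover time }\ \tilde O\big(T/d+\min\{T,V^2\}\big).$$

The verifier proceeds as follows.

**Algorithm S**

**S1** Send $\kappa$ independent *trials*. Each consists of an affine map $X$ and an independent random graph on $\Omega$.

**S2** Receive a claim: a rational $Z\ne0$, a set of $(\kappa+1)/2$ trials, and two paths for each of them. The claim is true if, in each of these trials, the first path lies in $S_+(Z)$ and the second in $S_-(Z)$.

**S3** In the same message, receive a proof as in Lemma 1 for the block averages at all points on the paths. Reconstruct the points and check the proof.

**S4** Check the claim using these averages. Output $Z$ if all checks pass, and "untrusted" otherwise.

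*Proof of Theorem 5.* We establish conditions (a), (c), and (b) in turn, and then choose $c$.

*The honest prover.* Using its own coins, the prover computes a median-of-means estimate $Z$ from $O(N\kappa)$ samples. It satisfies $|Z/\mu-1|\le\alpha$ with probability at least $1-\delta/2$. In every trial the prover then runs the search of Lemma 2 on $S_+(Z)$ and on $S_-(Z)$.

Fix such a $Z$. By Lemmas 2–4, each trial fails with probability at most $0.03+2\cdot0.03=0.09$, independently of the others. By Hoeffding's inequality, at least half of the trials fail with probability at most $e^{-2(0.41)^2\kappa}\le\delta/2$. Otherwise the prover has a true claim, and the proof constructed below is always accepted. This gives (a).

A membership test takes time $\tilde O(bs)$. By (1), estimation and search together take time
$$\tilde O\big(\kappa s(N+cM)\big).\tag{3}$$

*Accuracy of true claims.* Call a trial *misleading* if its map $X$ is not good, or if some path lies in $D_+$ or in $D_-$. This event does not depend on the prover. By Lemmas 2–4, its probability is at most $0.03+2\cdot0.01=0.05$. By Hoeffding's inequality, fewer than half of the trials are misleading with probability at least $1-\delta$. In that case every true claim uses a trial that is not misleading, and part 3 of Lemma 4 forces $|Z/\mu-1|\le\epsilon$. This gives (c).

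*The algebraic proof.* The paths contain $J:=(\kappa+1)h$ points. Let $B\le\min\{b,N\}$ be a power of two. Split each of the $J$ blocks along the $b/B$ cosets $a+H_B$ of $H_B$ in $H_b$. For a seed $u$, the sum over such a coset is
$$Q(X,v):=\sum_{y\in H_B}C\big(X(v(y))\big),\qquad\text{where }v(y):=u(a+y).$$
The shifted seed $v$ is computable in polylogarithmic time. Since $B\le N$, the residue of the sum modulo $q$ determines its integer value.

We express $Q$ as a polynomial over $\mathbb F$ in the $n(\ell+1)$ bits of $X$ and the $k\ell$ bits of $v$. For fixed $y$, each bit of $t=v(y)$ is an exclusive-or of at most $k\ell$ bits of $v$. Each bit of $X(t)$ is an exclusive-or of one bit of $X$ and $\ell$ products $X_{ij}t_j$. Replace every $x\oplus x'$ by $x+x'-2xx'$. The resulting polynomial has degree at most $3k\ell^2d=\tilde O(d)$ and can be evaluated in $\tilde O(Bs)$ operations.

Apply Lemma 1 to the $K=Jb/B$ pairs $(X,v)$, which involve at most $\kappa$ different maps $X$. If the prover sends the correct polynomial, step S4 decides the claim exactly. Any other polynomial is rejected with probability at least $2/3$. This gives (b).

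The algebraic proof costs the prover $\tilde O(Jbds)$. The verifier's total time, including drawing the challenge and following the paths, is $\tilde O(Jbd/B+Bs+\kappa n)$. Take $B$ to be the largest power of two not exceeding $\min\{b,N,\max\{1,\sqrt{Jbd/s}\}\}$. Since $b=\tilde O(N)$, the verifier time becomes $\tilde O(\sqrt{Jbds}+Jd+s+\kappa n)$.

*Choosing $c$.* By (1), we have $Jbds=\tilde O(U)$, where $U:=T/c+\kappa dsM$. The verifier and prover times are thus, respectively,
$$\tilde O\big(\sqrt U+\kappa cd+s+\kappa n\big)\qquad\text{and}\qquad\tilde O\big(\kappa s(N+cM)+U\big).$$
Take $c$ to be the integer part of
$$\max\Big\{8,\ \min\big\{T^{1/3}(\kappa d)^{-2/3},\ N/M\big\}\Big\}.$$
This is admissible, because $L\ge R$ implies $N/M\le1/\epsilon$. We then have
$$cM=O(N),\qquad\kappa cd\le8\kappa d+(Td\kappa)^{1/3},\qquad U=O\big((Td\kappa)^{2/3}+\kappa dsM\big)=O(V^2).$$
Also $U=O(T)$, because $M\le25N$. Since $\kappa sN=T/d$, both bounds follow. $\square$

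**Remark 1.** The choice $L=25R/\epsilon$ is always valid and gives $V=O(\sqrt T+d\kappa)$. So with only a bound on the critical ratio, Theorem 5 recovers the bounds of [8, Theorem 5], apart from the term $n\kappa$ for the random maps. The term $T/d$ in the prover time is the cost of ordinary, unverified sampling.

**Corollary 6.** *Fix constants $p\ge2$, $\Gamma\ge1$, and $\delta$. Let $W$ be as in Theorem 5 and satisfy $\mathbb E|W|^p\le\Gamma|\mu|^p$. Put*
$$\gamma_p:=\max\Big\{\frac23,\ \frac p{2p-2}\Big\}.$$
*Then the verifier time is $\tilde O((d+s)\epsilon^{-\gamma_p})$, and the prover time is $\tilde O(s\epsilon^{-2}+(d+s)^2\epsilon^{-2\gamma_p})$. In particular, $\gamma_p<1$ for $p>2$, and $\gamma_p=2/3$ for $p\ge4$.*

*Proof.* Take $R=\Gamma^{2/p}$. Since $(|y|-L)_+\le|y|^p/L^{p-1}$, the number $\max\{R,(\Gamma/\alpha)^{1/(p-1)}\}$ is a tail scale. Hence $L/\epsilon=O(\epsilon^{-p/(p-1)})$ and $V=O((d+s)\epsilon^{-\gamma_p})$. $\square$

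### 3.4 Example: Counting the models of a disjunctive normal form

Let $\psi=C_1\vee\dots\vee C_m$ have $n$ variables, and let $S_j\neq\emptyset$ be the set of models of $C_j$. We arithmetize the classical estimator [9], much as in [8].

Let $2^e$ be the least power of two with $2^e\ge\sum_j|S_j|$. By Kraft's inequality, there is a prefix code whose $j$th word has length $e-\log_2|S_j|$. For uniform $r\in\{0,1\}^e$, let $\chi_j(r)$ indicate that $r$ begins with the $j$th word. Obtain $a$ from a uniform assignment by overwriting the variables of the selected clause, if any, so as to satisfy it. Put
$$W:=\sum_j\chi_j(r)\prod_{i<j}\big(1-C_i(a)\big).$$

This zero–one variable has a circuit of size $\tilde O(mn)$ and degree $\tilde O(mn^2)$. Its mean is the model count divided by $2^e$, which is at least $1/(2m)$. We may therefore take $R=L=2m$. For constant $\delta$, Theorem 5 gives the following comparison, up to logarithmic factors, with
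$$V=m^{4/3}n^{5/3}\epsilon^{-2/3}+(mn)^{3/2}\epsilon^{-1/2}.$$

| | Verifier time | Prover time |
|---|---|---|
| [8, Section 4.2] | $(mn)^{3/2}\epsilon^{-1}+mn^2$ | $(mn)^3\epsilon^{-2}$ |
| Theorem 5 | $V+mn^2$ | $m^2n\,\epsilon^{-2}+V^2$ |

The prover's overhead factor of $mn^2$ is gone from the $\epsilon^{-2}$ term.

## 4 Extensions and limits

### 4.1 Samplers without low-degree circuits

Lemmas 2–4 use only the values of the sampler. We may therefore replace Lemma 1 by any one-message proof that the claim is true. We use the following consequence of a theorem of Williams and Xi.

**Fact 7** ([15, Theorem 3.1]). *Suppose a deterministic Turing machine with random access to its length-$m$ input decides a language in time $t\ge m$, where $t$ is time-constructible. Suppose its configurations have $S$ bits, with $S^2\le m$. Then for every $\zeta>0$ the language has a Merlin–Arthur protocol with perfect completeness and soundness error $1/3$. The message length and verifier time are at most*
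$$\max\{m,\ t^{3/4}m^{1/8}S^{1/2},\ t^{2/3}m^{1/4}S^{1/3}\}\,t^\zeta,$$
*and the prover time is $t^{49/48+\zeta}m^{1/2}S^{O(1)}$.*

**Theorem 8.** *For all constants $\gamma>0$, $\Gamma\ge1$, and $\delta$, there is a $\zeta>0$ with the following property. Let $W$ be the integer output, on uniform input bits, of a Boolean circuit of any depth and of size $s\le\epsilon^{-\zeta}$. Suppose $\mathbb E|W|^{18}\le\Gamma|\mu|^{18}$. Then the mean of $W$ admits a two-message vras with verifier time $O(\epsilon^{-16/17-\gamma})$ and prover time $\tilde O(s\epsilon^{-2})$.*

*Proof.* We may assume that $\epsilon$ is below a suitable constant. As in Corollary 6, we have $N=O(\epsilon^{-2})$ and $M=O(\epsilon^{-18/17})$. Use steps S1 and S2 with $c=\lfloor\epsilon^{-16/17}\rfloor$. The analysis of the search and the proof of (c) are unchanged. By (3), the prover finds its claim in time $\tilde O(s\epsilon^{-2})$. By (1), the paths contain $Jb=\tilde O(\epsilon^{-18/17})$ samples.

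The circuit, the parameters, the field representations, the challenge, and the claim occupy $\tilde O(c+s)$ bits. Pad them to a string of length $m:=\lceil\epsilon^{-16/17-2\zeta}\rceil$.

A machine decides the claim by following the paths and evaluating the samples one at a time. It stores only the current point, some counters, a running sum, and the gate values. It spends time $(s\log\epsilon^{-1})^{O(1)}$ per sample. We can therefore impose the bounds $t=m^{9/8+O(\zeta)}$ and $S=m^{O(\zeta)}$ on all inputs, rejecting whenever they are exceeded.

Now apply Fact 7. Up to factors $m^{O(\zeta)}$, the three terms in the maximum are $m$, $m^{31/32}$, and $m$. The additional prover time is at most $m^{1.65+O(\zeta)}$. For small enough $\zeta$, the verifier's cost is $O(\epsilon^{-16/17-\gamma})$ and the prover's additional cost is $O(\epsilon^{-2})$. Completeness and soundness in Fact 7 give (a) and (b). $\square$

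Subject to its size and moment conditions, Theorem 8 covers samplers such as rejection sampling with a bounded number of attempts, or a Markov chain restarted for each sample.

### 4.2 The dependence on the tails

Williams [14] gave proofs of unsatisfiability for an $n$-variable Boolean formula $\phi$ that can be checked in time $2^{n/2}(n|\phi|)^{O(1)}$. We know of no two-message protocol with a smaller exponent for general formulas. Improving the exponent in Corollary 6 for $2\le p\le4$ would give one. The case $p=2$ shows that the same obstacle faces any attempt to beat $\epsilon^{-1}$ from the critical ratio alone.

**Proposition 9.** *Let $p\ge2$ be rational and $0<a<p/(2p-2)$. Suppose there is a two-message vras for all arithmetic circuits with $\mathbb E|W|^p\le3^p|\mu|^p$, with verifier time $\epsilon^{-a}(ds\kappa\log\epsilon^{-1})^{O(1)}$. Then, for some $\zeta>0$, formula unsatisfiability has a two-message proof system with verifier time $2^{(1/2-\zeta)n}(n|\phi|)^{O(1)}$.*

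*Proof.* Put $K:=2^{\lfloor n/p\rfloor}$, $\epsilon:=K2^{-n}/8$, and $\delta:=1/(10(n+1))$. For $j=0,\dots,n$, let
$$W_j:=2^j+K\phi(x).$$
Arithmetizing $\phi$ gives circuits of size and degree $O(n+|\phi|)$, over a prime field with $\log q=O(n)$ chosen by the verifier. Run the $n+1$ schemes in parallel under their time bound, performing each final check twice. Accept if every scheme $j$ outputs an estimate of at most $2^j(1+\epsilon)$.

If $\phi$ is unsatisfiable, each $W_j$ is the constant $2^j$. The honest prover is then accepted with probability at least $1-2(n+1)\delta=0.8$.

Otherwise, choose $j$ so that the number of models lies in $[2^j,2^{j+1})$. Then $\mathbb EW_j\ge2^j(1+8\epsilon)$. By Minkowski's inequality,
$$(\mathbb EW_j^p)^{1/p}\le2^j+K2^{(j+1-n)/p}\le3\cdot2^j,$$
so $W_j$ satisfies the moment condition. An accurate estimate of its mean is at least $2^j(1+8\epsilon)(1-\epsilon)>2^j(1+\epsilon)$. The verifier thus accepts with probability at most $\delta+1/9<1/3$.

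Finally, $\epsilon^{-a}=O(2^{an(p-1)/p})$ and $a(p-1)/p<1/2$. $\square$

## 5 Concluding remarks

A prover who has drawn $N$ samples need not certify all of them. Under a constant bound on the relative fourth moment, about $N^{2/3}$ selected samples suffice, and for low-degree circuits these can be checked with work scaling as $N^{1/3}$.

The method has limitations. The prover's search runs in $\tilde O(c)$ successive levels, each of them parallel, whereas the evaluations in [8] are all independent. We have not optimized the constants or the logarithmic factors. We also claim no improvement for the permanent estimators of [8], for which we have not established a useful tail scale.

Two questions remain. Is the exponent $2/3$ optimal for bounded variables? The obstacle in Proposition 9 tends only to $1/2$ as $p$ grows. And can circuits of arbitrary depth reach $2/3$ in place of $16/17$?

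## References

[1] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.

[2] N. Amir, O. Goldreich, and G. N. Rothblum. Doubly sub-linear interactive proofs of proximity. *ITCS*, 2025.

[3] P. D. Azar, S. Goldwasser, A. Moitra, and J. C. Perdomo. Trust and verification in the new data economy. arXiv:2612.00331, 2026.

[4] P. Chaidos, A. Kiayias, L. Reyzin, and A. Zinovyev. Approximate lower bound arguments. *EUROCRYPT*, 2024.

[5] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.

[6] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for Muggles. *J. ACM*, 2015.

[7] S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.

[8] J. Harviainen, P. Kaski, and M. Koivisto. Trustworthy Monte Carlo. *NeurIPS*, 2022.

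[9] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 1989.

[10] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

[11] S. Micali. Computationally sound proofs. *SIAM J. Comput.*, 2000.

[12] G. N. Rothblum, S. Vadhan, and A. Wigderson. Interactive proofs of proximity: Delegating computation in sublinear time. *STOC*, 2013.

[13] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 1990.

[14] R. R. Williams. Strong ETH breaks with Merlin and Arthur: Short non-interactive proofs of batch evaluation. *CCC*, 2016.

[15] R. Williams and Z. Xi. Short non-interactive proofs for time-space computations. arXiv:2612.30022, 2026.
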